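# When Compression Induces Normality: The Exact Spectrum of Sparsely Compressed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse compression replaces a large training set by $m$ signed sums, each involving a small fraction $s$ of the samples. Experiments suggest that these sums behave like normal data even when the original samples do not. We determine when this is true of their covariance matrix, with no model for the data. When the dimension $p$ is proportional to $m$, the spectrum of the whitened compressed covariance matrix consists of the Marchenko–Pastur interval and outliers given by an explicit formula. This yields the exact worst-case extreme eigenvalues at logarithmic sparsity. If $ms\sim b\log p$ and $p/m\to\gamma<1$, every data set has the limiting spectrum of normal data if and only if $b\{(1+\sqrt\gamma)\log(1+\sqrt\gamma)-\sqrt\gamma\}\ge1$. Compressed linear discriminant analysis needs less: for $b>1$ it retains the fraction $1-\gamma$ of Fisher's criterion on all data whose classes share a covariance matrix, while for $b<1$ it can be undefined.

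## 1 Introduction

Linear and quadratic discriminant analysis (LDA and QDA) spend most of their training time forming covariance matrices. Lapanowski and Gaynanova (2020) reduce this cost by replacing each class with a small number of signed sums of its samples. Each sample enters each sum with probability $s$. In their experiments the sums look normal even when the data do not, and they offer this as a reason why compression outperforms sub-sampling.

Their theory does not cover this effect. It assumes that the data are already normal, and its error bound carries the factor $\{s\log(1+1/s)\}^{-1}$, which diverges for sparse compression. The central limit theorem does not settle the matter either. When $p$ is comparable to $m$, the classifier inverts a large random matrix, and one badly represented direction can make that matrix singular. What is needed is the location of every part of the spectrum, for arbitrary data.

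We make three contributions:

- We find the limiting spectrum of the compressed covariance matrix for arbitrary data, down to logarithmic sparsity. Only two observable features of the compression can move it away from the normal spectrum.
- We compute the exact worst-case extreme eigenvalues over all data sets, and hence the sharp sparsity thresholds for normal behavior.
- We obtain the exact asymptotic accuracy of Compressed LDA without assuming normality, and the sharp sparsity threshold above which it holds.

### 1.1 Related Works

Ahfock et al. (2021) prove central limit theorems for sketched data with $p$ and $m$ fixed. Dereziński (2023) compares sketches built from leverage scores with sub-Gaussian designs.

Bounds valid for all data are studied under the name of oblivious subspace embeddings. Nelson and Nguyen (2013) conjectured that $O(p)$ rows and $O(\log p)$ nonzero entries per column give constant distortion. After progress by Chenakkod et al. (2024), Tropp (2026) and Tikhomirov (2026), among others, Heidary (2026) proved the conjecture for the SparseStack sketch. Beretta et al. (2026) treat the smallest eigenvalue of that sketch at still lower sparsity. These results hold up to constant factors, so they do not locate the eigenvalues. The universality theorem of Brailovskaya and van Handel (2024) does give the normal spectrum for all data, but it requires $ms\gg\log^4p$. We replace this requirement by a necessary and sufficient one, and describe the spectrum when it fails.

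Exact results at logarithmic sparsity are known for matrices with independent entries. These correspond to data supported on the coordinate axes. See Benaych-Georges et al. (2020), Alt et al. (2021) and Tikhomirov and Youssef (2021) for symmetric matrices, and Dumitriu and Zhu (2024) and Dumitriu et al. (2025) for rectangular ones. There the outliers come from vertices of unusual degree in a sparse random graph. For general data the compressed matrix is dense, its entries are dependent, and no such graph is available.

We borrow several tools. The non-backtracking expansion and the path count follow Benaych-Georges et al. (2020). The three-term recursion in our proof is an operator version of the tridiagonal reduction of Alt et al. (2021). Our moment bound is of the type used by Mingo and Speicher (2012) and Nelson and Nguyen (2013).

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\operatorname{spec}$ for the set of eigenvalues, and $d_H$ for the Hausdorff distance. The spectral measure of a symmetric matrix $A$ at a unit vector $v$ is the probability measure with moments $v^\top A^kv$. The Marchenko–Pastur law with ratio $\gamma$ has support $[\lambda_-,\lambda_+]$, where $\lambda_\pm=(1\pm\sqrt\gamma)^2$. We let
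$$h(\delta)=(1+\delta)\log(1+\delta)-\delta,\qquad h(-1)=1.$$
All limits are taken as $p\to\infty$, and "with high probability" means with probability tending to one.

## 2 Compressed Discriminant Analysis

### 2.1 Review of Compressed LDA

Fix the number of classes $G\ge1$. Class $g$ contains samples $\mathbf x_1^g,\dots,\mathbf x_{n_g}^g\in\mathbb R^p$ with mean $\overline X_g$, and $n=\sum_gn_g$. We treat the samples as deterministic. Random data are covered by conditioning. Write $\tilde{\mathbf x}_i^g=\mathbf x_i^g-\overline X_g$ and
$$\widehat\Sigma^g=\frac1{n_g}\sum_i\tilde{\mathbf x}_i^g\tilde{\mathbf x}_i^{g\top},\qquad \widehat\Sigma_w=\sum_g\frac{n_g}n\widehat\Sigma^g .$$
Each $\widehat\Sigma^g$ is assumed invertible.

**Definition 1** (Lapanowski and Gaynanova, 2020). Let $m=\sum_gm_g$. The matrices $Q^g\in\mathbb R^{m_g\times n_g}$ have independent entries, equal to $\pm1$ with probability $s/2$ each and to $0$ otherwise. The *compressed covariance matrix* is
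$$\widehat\Sigma_{w,\mathbf c}=\frac1m\sum_g\sum_{j=1}^{m_g}\mathbf y_j^g\mathbf y_j^{g\top},\qquad \mathbf y_j^g=\frac1{\sqrt{n_gs}}\sum_iQ_{j,i}^g\tilde{\mathbf x}_i^g .$$

For two classes let $d=(\overline X_1-\overline X_2)/2$. Full LDA uses $\widehat\beta=\widehat\Sigma_w^{-1}d$, which maximizes Fisher's criterion
$$\mathcal F(\beta)=(\beta^\top d)^2/\beta^\top\widehat\Sigma_w\beta .$$
Compressed LDA uses $\beta_{\mathbf c}=\widehat\Sigma_{w,\mathbf c}^{-1}d$. Its accuracy is governed by the whitened matrix
$$A=\widehat\Sigma_w^{-1/2}\,\widehat\Sigma_{w,\mathbf c}\,\widehat\Sigma_w^{-1/2}.$$
If the $\mathbf y_j^g$ were independent $N(0,\widehat\Sigma_w)$ vectors and $p/m\to\gamma$, the spectrum of $A$ would converge to $[\lambda_-,\lambda_+]$ (Bai and Yin, 1993).

### 2.2 The sub-sample behind the compression

Compression first selects samples and then mixes them with random signs. The following quantities depend on the selection alone. The *leverage* of a sample is $\ell_i^g=\tilde{\mathbf x}_i^{g\top}(n_g\widehat\Sigma^g)^{-1}\tilde{\mathbf x}_i^g$. Leverages sum to $p$ within each class, and their maximum $\ell$ is at most $1$.

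**Definition 2.** The *covariance matrix of the selected samples* and the *load* of a compressed sample are
$$\widehat\Sigma_{w,\rm sub}=\frac1m\sum_{g,j,i}\frac{(Q_{j,i}^g)^2}{n_gs}\,\tilde{\mathbf x}_i^g\tilde{\mathbf x}_i^{g\top},\qquad r_j^g=\frac1{ms}\sum_i(Q_{j,i}^g)^2\ell_i^g .$$
The set of *selection errors* is
$$\mathcal D=\operatorname{spec}\big(\widehat\Sigma_w^{-1/2}\widehat\Sigma_{w,\rm sub}\widehat\Sigma_w^{-1/2}-I_p\big)\ \cup\ \{r_j^g-p/m:\ g\le G,\ j\le m_g\}.$$

## 3 Spectrum of the Compressed Covariance Matrix

**Assumption 1.** $p/m\to\gamma\in(0,1)$, $s=O(p^{-1/2})$, and $b:=\liminf\, ms/(\ell\log p)\in(0,\infty]$.

**Assumption 2.** $\|\widehat\Sigma_w^{-1/2}\widehat\Sigma^g\widehat\Sigma_w^{-1/2}-I_p\|\to0$ for each $g$.

**Remark 1.** Since $\ell\le1$, the condition $b>0$ holds for all data once $ms$ is at least of order $\log p$. The upper bound on $s$ includes the choice $s=O(n^{-1/2})$ of Lapanowski and Gaynanova (2020). Assumption 2 is the usual premise of LDA, and it is vacuous for one class.

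Define the increasing Lipschitz function
$$\psi(\delta)=\begin{cases}1+\gamma+\delta+\gamma/\delta,&|\delta|>\sqrt\gamma,\\ 1+\gamma+2\delta,&|\delta|\le\sqrt\gamma.\end{cases}$$
It maps $[-\sqrt\gamma,\sqrt\gamma]$ onto $[\lambda_-,\lambda_+]$, and $\psi(-1)=0$. Our main result is the following.

**Theorem 1.** Under Assumptions 1 and 2:

(a) $d_H\big(\operatorname{spec}A,\ [\lambda_-,\lambda_+]\cup\psi(\mathcal D)\big)\to0$ in probability.

(b) For any deterministic unit vectors $v\in\mathbb R^p$, the spectral measure of $A$ at $v$ converges weakly, in probability, to the Marchenko–Pastur law.

A selection error $\delta$ with $|\delta|\le\sqrt\gamma$ thus leaves no trace in the limiting spectrum. A larger one creates an eigenvalue at $\psi(\delta)$. No other feature of the data matters.

For normal data, a population eigenvalue $1+\delta$ with $|\delta|>\sqrt\gamma$ produces a sample eigenvalue at the same point $\psi(\delta)$ (Baik and Silverstein, 2006). Apart from overloaded sums, the compressed data therefore have the spectrum one would predict for $m$ normal samples with covariance $\widehat\Sigma_{w,\rm sub}$.

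Theorem 1 also determines the worst case over all data. Let $\delta_-\le0\le\delta_+$ be the endpoints of the interval $\{\delta\ge-1:h(\delta)\le1/b\}$.

**Theorem 2.** Under Assumptions 1 and 2,
$$\lambda_{\max}(A)\le\psi(\max\{\delta_+,\sqrt\gamma\})+o_p(1),\qquad \lambda_{\min}(A)\ge\psi(\min\{\delta_-,-\sqrt\gamma\})-o_p(1).$$
Both bounds are attained if $ms/(\ell\log p)\to b<\infty$ and the classes are translates of the following *simplex data*: the $p+1$ vertices of a regular simplex, each repeated the same number of times, and any number of samples at its center.

For $ms\sim b\log p$ this gives three sharp thresholds.

| Property required of all data satisfying Assumption 2 | Holds if and only if | Threshold for $m=4p$ |
|---|---|---|
| $\lambda_{\min}(A)$ stays away from $0$ | $b>1$ | $1$ |
| $\lambda_{\min}(A)\to\lambda_-$ | $b\ge1/h(-\sqrt\gamma)$ | $\approx6.52$ |
| $\operatorname{spec}A\to[\lambda_-,\lambda_+]$ | $b\ge1/h(\sqrt\gamma)$ | $\approx9.24$ |

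The difficulty in proving Theorem 1 is that the badly sampled directions form a random subspace, which can depend on every entry of $Q^g$. They cannot be removed in the way one removes vertices from a graph. We instead show that these directions do not interact, by proving that certain polynomials in the compression have vanishing operator norm. The moments of these polynomials are largest for data on the coordinate axes, where they can be estimated directly. A deterministic argument then recovers the spectrum. All proofs are in the Appendix.

## 4 Extensions

### 4.1 Accuracy of Compressed LDA

Outliers that stay away from zero have no effect on the limiting accuracy of LDA. Only the first of the three thresholds matters.

**Theorem 3.** Let $G=2$ and $d\neq0$, and let Assumptions 1 and 2 hold.

(a) If $b>1$, then $\mathcal F(\beta_{\mathbf c})/\mathcal F(\widehat\beta)\to1-\gamma$ in probability. If $ms/(\ell\log p)\to b<1$, then $\widehat\Sigma_{w,\mathbf c}$ is singular with high probability on the simplex data.

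(b) Suppose test samples come from two equally likely classes with laws $\mu_g+\varrho\,\Sigma^{1/2}\mathbf w$. Here $\mathbf w\sim N(0,I_p)$, and $\varrho>0$ is independent of $\mathbf w$ with a fixed law and $\mathbb E\varrho^2=1$. Let $F$ be the distribution function of $\varrho w_1$, and let $\tau=\|\Sigma^{-1/2}(\mu_1-\mu_2)\|/2>0$ be fixed. Suppose the full-data estimates are consistent:
$$\|\Sigma^{-1/2}\widehat\Sigma_w\Sigma^{-1/2}-I_p\|\to0,\qquad\|\Sigma^{-1/2}(\overline X_g-\mu_g)\|\to0 .$$
If $b>1$, the rule that classifies $\mathbf x$ by the sign of $\beta_{\mathbf c}^\top\{\mathbf x-(\overline X_1+\overline X_2)/2\}$ has error rate converging in probability to $F(-\tau\sqrt{1-\gamma})$.

The Bayes error in (b) is $F(-\tau)$. The model includes the multivariate $t$ populations used in the experiments of Lapanowski and Gaynanova (2020). The factor $1-\gamma$ is the classical cost of estimating a covariance matrix from $m$ normal samples (Raudys and Young, 2004). Compression attains it whatever the shape of the data. Sub-sampling does not: on simplex data with many repetitions, $O(p)$ samples miss a positive fraction of the vertices and give a singular matrix.

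### 4.2 Compressed QDA and subspace embeddings

Compressed QDA forms one covariance matrix per class. Theorems 1 and 2 apply to each of them with $G=1$ and $m=m_g$, and no relation between the classes is needed.

The proofs never use the centering of the samples. They therefore apply to $A=U^\top Q^\top QU/(ms)$ for any $U\in\mathbb R^{n\times p}$ with orthonormal columns, with the squared row norms of $U$ as leverages. Theorem 2 then gives the exact limiting distortion of the sparse Rademacher matrix as an oblivious subspace embedding.

## 5 Discussion

Sparse compression has two sources of error. Mixing contributes the error of $m$ normal samples. Selection contributes the errors $\mathcal D$, which affect the limiting spectrum only when they exceed $\sqrt{p/m}$. This gives a precise meaning, and precise limits, to the observation that compression induces normality.

Our results are asymptotic and come without rates. Sketches with a fixed number of nonzero entries per column are not covered. For those $\widehat\Sigma_{w,\rm sub}$ is deterministic, and we expect the loads alone to create outliers. It would also be useful to extend Theorem 1 to regularized and kernel discriminant analysis.

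## Appendix A: Proofs of Theoretical Results

The positive constants $C$ and $c$ do not depend on $p$. The results depend on each other as follows:

- Lemmas 2 and 3 $\Rightarrow$ Theorem 5.
- Lemmas 1 and 3 $\Rightarrow$ Theorem 6.
- Theorems 5 and 6 $\Rightarrow$ Theorem 4 $\Rightarrow$ Theorems 1–3.

We use three standard inequalities (Tropp, 2012). Let $X_i$ be independent symmetric $D\times D$ matrices with $\|X_i\|\le L$, and let $S=\sum_i X_i$.

- *Chernoff.* If $X_i\succeq0$ and $\mathbb ES=\mu I$, then $\mathbb P\{\lambda_{\max}(S)\ge\mu(1+\delta)\}\le De^{-\mu h(\delta)/L}$ for $\delta\ge0$. The same bound holds for $\mathbb P\{\lambda_{\min}(S)\le\mu(1+\delta)\}$ when $-1\le\delta\le0$. By binomial approximation, both extend to sums over a Poisson process.
- *Bennett.* If $\mathbb EX_i=0$ and $\|\mathbb ES^2\|\le\sigma^2$, then $\mathbb P(\|S\|\ge t)\le2D\{e\sigma^2/(Lt)\}^{t/L}$.
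- *Khintchine.* For fixed $X_i$ and independent signs $\epsilon_i$, $\mathbb E\|\sum_i\epsilon_iX_i\|\le\{2\log(2D)\,\|\sum_iX_i^2\|\}^{1/2}$.

We work with a Poisson version of the compression.

**Definition 3** (Poisson model). Fix $K>0$ and let $\theta^2=K/\log p$. Let $\nu_1,\dots,\nu_m$ be finite symmetric measures on $\{u\in\mathbb R^p:\|u\|\le\theta\}$ with $\int uu^\top d\nu_j=I_p/m$. Let $\alpha=(j_\alpha,u_\alpha)$ range over the points of a Poisson process with intensity $\nu=\sum_j\delta_j\otimes\nu_j$. Points at the same location count as distinct. With $\mathbf e_j$ the coordinate vectors, set
$$Y=\sum_\alpha\mathbf e_{j_\alpha}u_\alpha^\top,\qquad H_\alpha=\begin{pmatrix}0&\mathbf e_{j_\alpha}u_\alpha^\top\\u_\alpha\mathbf e_{j_\alpha}^\top&0\end{pmatrix},\qquad V_a=\sum_\alpha H_\alpha^a .$$
Write $H=V_1$, $V=V_2$ and $\Delta=V-\mathbb EV$.

Then $V=\operatorname{diag}(R,T)$, where $T=\sum_\alpha u_\alpha u_\alpha^\top$ and $R$ is diagonal with $R_{jj}=\sum_{j_\alpha=j}\|u_\alpha\|^2$. With $\gamma_p=p/m$ we have $\mathbb EV=\operatorname{diag}(\gamma_pI_m,I_p)$. Also $H_\alpha^3=\|u_\alpha\|^2H_\alpha$. We identify $v\in\mathbb R^p$ with $(0,v)\in\mathbb R^{m+p}$.

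**Theorem 4.** In the Poisson model with $p/m\to\gamma\in(0,1)$, we have $\|Y\|+\|V\|\le C$ with high probability. Both conclusions of Theorem 1 hold with $A=Y^\top Y$ and $\mathcal D=\operatorname{spec}\Delta$.

### A.1 Proofs of Theorems 1–3

**Proof of Theorem 1.** Change coordinates so that $\widehat\Sigma_w=I_p$. The vectors $f_i^g=(n_g\widehat\Sigma^g)^{-1/2}\tilde{\mathbf x}_i^g$ satisfy $\sum_if_i^gf_i^{g\top}=I_p$ and $\|f_i^g\|^2=\ell_i^g$. For a row $j$ of class $g$, let $\nu_j$ give mass $s/2$ to each of the vectors $\pm f_i^g/\sqrt{ms}$. For $K>1/b$ and large $p$ this is a Poisson model.

Each pair $(j,i)$ produces $N\sim\text{Poisson}(s)$ points, whose signs are the first $N$ terms of an independent sequence $\epsilon_1,\epsilon_2,\dots$. Couple $N$ with a Bernoulli$(s)$ variable $B\ge\mathbf 1\{N\ge1\}$ and set $Q_{j,i}^g=\epsilon_1B$. Then
$$\sum_{a\le N}\epsilon_a-Q_{j,i}^g=-\epsilon_1\chi_1+\sum_{a\ge2}\epsilon_a\chi_a,\qquad N-(Q_{j,i}^g)^2=-\chi_1+\sum_{a\ge2}\chi_a .$$
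Here $\chi_1=\mathbf 1\{B=1,N=0\}$ has mean at most $s^2$, and $\chi_a=\mathbf 1\{N\ge a\}$ has mean at most $s^a$ for $a\geq2$.

Let $\widetilde Y$ and $\widetilde V$ be built from the $Q^g$ in place of the Poisson points. The terms with $a\ge4$ contribute $O(ps^3)=o(1)$ to $Y-\widetilde Y$ in expected squared Frobenius norm, and to $V-\widetilde V$ in expected trace. For each $a\le3$, the contribution to $H$ is a sum of independent centered matrices with $L=\theta$ and $\sigma^2\le s=O(p^{-1/2})$. It tends to zero by Bennett's inequality. The contribution to $V$ has mean of norm at most $s$, and the same argument applies after centering. Hence
$$\|Y-\widetilde Y\|+\|V-\widetilde V\|\to0\quad\text{in probability.}$$

By Assumption 2, $(\widehat\Sigma^g)^{1/2}\to I_p$ in norm. Since $Y$ and $V$ are bounded with high probability, $\|A-Y^\top Y\|$ and $d_H(\mathcal D,\operatorname{spec}\Delta)$ tend to zero in probability. As $\psi$ is Lipschitz, Theorem 4 gives the result. ∎

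**Proof of Theorem 2.** Write $\widetilde V=\operatorname{diag}(\widetilde R,\widetilde T)$ and apply the Chernoff inequality with $L=\ell/(ms)$. It places $\operatorname{spec}(\widetilde T-I_p)$ within $o_p(1)$ of $[\delta_-,\delta_+]$. For the loads it gives
$$\mathbb P\big(\max r_j^g\ge\gamma_p+\delta\big)\le me^{-\gamma_ph(\delta/\gamma_p)/L}\le me^{-h(\delta)/L},$$
because $h$ is convex and $h(0)=0$. Thus $\max r_j^g-\gamma_p\le\delta_++o_p(1)$. Also $r_j^g-\gamma_p\ge-\gamma_p>-\sqrt\gamma$ for large $p$. Theorem 1 now gives both bounds.

For simplex data with $n_0$ repetitions, $\ell=p/\{n_0(p+1)\}$ and $\widetilde T=U^\top\operatorname{diag}(w_1,\dots,w_{p+1})U$. Here $U$ has $p$ orthonormal columns, and the $n_0ms\,w_k$ are independent Binomial$(n_0m,s)$ variables with mean $(b+o(1))\log p$. Fix $\delta\in(\delta_-,\delta_+)$. By Stirling's formula, each of these variables equals $\lceil(1+\delta)n_0ms\rceil$ with probability $p^{-bh(\delta)+o(1)}\gg1/p$. With high probability this happens for at least two indices $k$. Eigenvalue interlacing then shows that the extreme eigenvalues of $\widetilde T$ converge to $1+\delta_\pm$. Apply Theorem 1. ∎

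**Proof of Theorem 3.** If $b>1$ then $\delta_->-1$. By Theorem 2, $\operatorname{spec}A$ lies in a fixed compact subset of $(0,\infty)$ with high probability. Let $v$ be the unit vector along $\widehat\Sigma_w^{-1/2}d$. The Marchenko–Pastur law integrates $x^{-1}$ to $(1-\gamma)^{-1}$ and $x^{-2}$ to $(1-\gamma)^{-3}$. By Theorem 1(b),
$$\frac{\mathcal F(\beta_{\mathbf c})}{\mathcal F(\widehat\beta)}=\frac{(v^\top A^{-1}v)^2}{v^\top A^{-2}v}\to1-\gamma .$$
If $b<1$, each vertex of the simplex is never selected with probability $(1-s)^{n_0m}=p^{-b+o(1)}$, independently of the others. With high probability two vertices are missed, and then $\widehat\Sigma_{w,\mathbf c}$ has rank at most $p-1$.

For (b), consistency gives $\mathcal F(\widehat\beta)\to\tau^2$. Since $\beta_{\mathbf c}^\top d>0$, part (a) gives $\beta_{\mathbf c}^\top d/\|\Sigma^{1/2}\beta_{\mathbf c}\|\to\tau\sqrt{1-\gamma}$. The error rate in class $g$ is
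$$F\left(\frac{-\beta_{\mathbf c}^\top d+(-1)^g\beta_{\mathbf c}^\top(\mu_g-\overline X_g)}{\|\Sigma^{1/2}\beta_{\mathbf c}\|}\right).$$
The second term in the argument tends to zero by Cauchy–Schwarz, and $F$ is continuous. ∎

### A.2 Proof of Theorem 4

Let $\sum^{\rm nb}$ denote a sum over sequences of points in which consecutive points are distinct. Put $W_0=I$, and for $l\geq1$ and complex $z$ with $|z|\theta<1$ define
$$W_l=\sum\nolimits^{\rm nb}H_{\alpha_1}\cdots H_{\alpha_l},\qquad \mathcal M(z)=I+\sum_{a\ge1}(-z)^aV_a .$$
With $K_\alpha=zH_\alpha(I+zH_\alpha)^{-1}$ we have $\mathcal M(z)=I-\sum_\alpha K_\alpha$. Let
$$\mathcal R_l=z^{l-1}\sum\nolimits^{\rm nb}H_{\alpha_1}\cdots H_{\alpha_{l-1}}K_{\alpha_l}.$$
The identity $zH_\alpha K_\alpha=zH_\alpha-K_\alpha$ gives $z^lW_l\mathcal M(z)=\mathcal R_l-\mathcal R_{l+1}$ for $l\ge1$. Summing over $l$ gives a truncated Ihara–Bass formula,
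$$\Big(\sum_{l<L}z^lW_l\Big)\mathcal M(z)=I-\mathcal R_L .\tag{1}$$
In particular $\sum_lz^lW_l=\mathcal M(z)^{-1}$ as formal series. Thus $W_l$ is a fixed noncommutative polynomial in $V_1,\dots,V_l$.

The next two theorems are proved in Section A.3.

**Theorem 5** (Invertibility). Fix $z_0<\gamma^{-1/4}$. With high probability, $\mathcal M(z)$ is invertible for all complex $|z|\le z_0$.

**Theorem 6** (No interaction). Fix $l\ge1$ and deterministic unit vectors $v\in\mathbb R^p$. Then $\|\Delta W_l\Delta\|$, $v^\top W_lv$ and $\|\Delta W_{l-1}v\|$ tend to zero in probability.

**Proof of Theorem 4.** By the Chernoff inequality, $\|V\|\le C$ with high probability. For even $a$ we have $\|V_a\|\le\theta^{a-2}\|V\|$. For odd $a$, condition on the points up to sign. Khintchine's inequality bounds the conditional mean of $\|V_a\|$ by $C\theta^{a-1}(\|V\|\log p)^{1/2}\le C\theta^{a-2}\|V\|^{1/2}$. Hence, in probability,
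$$\sum_{a\ge3}C_0^a\|V_a\|\to0\quad\text{for every fixed }C_0 .\tag{2}$$
By Theorem 5 and continuity from $\mathcal M(0)=I$, the matrices $\mathcal M(\pm1)$ are positive definite with high probability. Therefore $\|Y\|=\|H\|\le1+\|V\|+o_p(1)$.

Every subsequence has a further subsequence along which these bounds, (2), and Theorems 5 and 6 hold almost surely, for all $l$ and all rational $z_0<\gamma^{-1/4}$. Fix such an outcome. It suffices to treat a subsequence along which $\operatorname{spec}Y^\top Y$ and $\operatorname{spec}\Delta$ converge to compact sets $\mathcal X$ and $\mathcal D_\infty$. The rest of the proof is deterministic. We write $\approx$ when a difference tends to zero in norm.

Let $\Lambda=\operatorname{diag}(\gamma I_m,I_p)$, so that $V\approx\Lambda+\Delta$, and put
$$M(z)=I-zH+z^2V,\qquad M_0(z)=I-zH+z^2\Lambda .$$
Expand $M(z)^{-1}=\sum_lz^lP_l$. Then $P_0=I$, $P_1=H$ and $P_{l+1}=HP_l-VP_{l-1}$. By (2), $P_l\approx W_l$ for each $l$.

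Throughout, $t=z^2$ is real with $0<|t|<\gamma^{-1/2}$, so $1+\gamma t>0$. The Schur complement of the upper left block $(1+\gamma t)I_m$ in $M_0(z)$ is
$$\frac t{1+\gamma t}\big\{\psi(1/t)I_p-Y^\top Y\big\}.\tag{3}$$

*Step 1: the bulk.* For small fixed $z>0$ the series for $M(z)^{-1}$ converges uniformly in $p$. Theorem 6 gives $v^\top M^{-1}v\to1$ and $\Delta M^{-1}v\approx0$. Since $M_0^{-1}\approx M^{-1}+tM^{-1}\Delta M_0^{-1}$, we get $v^\top M_0^{-1}v\to1$. By (3),
$$v^\top\{\psi(1/t)I_p-Y^\top Y\}^{-1}v\to y:=t/(1+\gamma t).$$
With $\zeta=\psi(1/t)$, this limit is the solution of $1/y=\zeta-1/(1-\gamma y)$ that vanishes as $\zeta\to\infty$. It is therefore the Stieltjes transform of the Marchenko–Pastur law. This proves (b), and shows that $[\lambda_-,\lambda_+]\subset\mathcal X$.

*Step 2: inverting $M$ on the range of $\Delta$.* We claim that for each $t$ there is a bounded sequence of matrices $Z$ with
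$$M(z)Z\approx\Delta,\qquad\Delta Z\approx\Delta^2 .\tag{4}$$
Let $X_l=P_l\Delta$. By Theorem 6, $\Delta X_l\approx0$ for $l\ge1$. The matrix $X_l$ is block diagonal for even $l$ and block off-diagonal for odd $l$, and $V$ commutes with $\Delta$. The recursion for $P_l$ therefore gives
$$HX_0=X_1,\qquad HX_l\approx X_{l+1}+X_{l-1}\Lambda_l\quad(l\ge1).$$
Here $\Lambda_1=V$, $\Lambda_l=\operatorname{diag}(I_m,\gamma I_p)$ for even $l$, and $\Lambda_l=\Lambda$ for odd $l\ge3$. For $l>k\geq0$, symmetry of $H$ gives
$$X_{k+1}^\top X_l\approx X_k^\top X_{l+1}+X_k^\top X_{l-1}\Lambda_l-\Lambda_kX_{k-1}^\top X_l ,$$
where the last term is absent if $k=0$.

Starting from $X_0^\top X_l\approx0$, induction on $k$ shows that $X_k^\top X_l\approx0$ for all $k<l$. Taking $l=k+1$ in the last display then gives $X_l^\top X_l\approx X_{l-1}^\top X_{l-1}\Lambda_l$. Since $\Lambda_l\Lambda_{l+1}=\gamma I$ for $l\ge2$, we obtain $\limsup_p\|X_l\|\le C\gamma^{l/4}$, with $C$ independent of $l$. Finally,
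$$M(z)\sum_{l\le L}z^lX_l=\Delta-z^{L+1}X_{L+1}+z^{L+2}VX_L .$$
As $|z|\gamma^{1/4}<1$, the choice $Z=\sum_{l\le L}z^lX_l$ satisfies (4) when $L\to\infty$ slowly enough.

*Step 3: $M(z)^{-1}$ is bounded.* Let $D_z=\operatorname{diag}(I_m,zI_p)$, and define
$$\mathcal N(t)=D_z^{-1}\mathcal M(z)D_z^{-1},\qquad N(t)=D_z^{-1}M(z)D_z^{-1}=\begin{pmatrix}I_m+tR&-Y\\-Y^\top&t^{-1}I_p+T\end{pmatrix}.$$
Both are real symmetric and analytic in $t\ne0$. By (2), $\mathcal N\approx N$ and $\mathcal N'\approx N'$ locally uniformly.

Suppose that along a subsequence $\mathcal N(t)$ has an eigenvalue of modulus $\varepsilon\to0$. By Rellich's theorem it lies on an analytic eigenvalue branch $\lambda(\cdot)$ with an analytic unit eigenvector. By Theorem 5, $\lambda$ has no zero near $t$. Hence $|\lambda(t')|+(t'-t)^2$ attains its minimum over $|t'-t|\le\sqrt\varepsilon$ at an interior point. At that point $|\lambda|\le\varepsilon$ and $|\lambda'|\le2\sqrt\varepsilon$. The corresponding unit eigenvector $\xi=(\xi_1,\xi_2)$ satisfies
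$$N(t)\xi\approx0,\qquad\xi^\top N'(t)\xi\to0 .\tag{5}$$

Transposing (4) gives $Z^\top M(z)\approx\Delta$. Since $M(z)D_z^{-1}\xi\approx0$ and $D_z$ commutes with $\Delta$, it follows that $\Delta\xi\approx0$. The first relation in (5) becomes
$$(1+\gamma t)\xi_1\approx Y\xi_2,\qquad(1+1/t)\xi_2\approx Y^\top\xi_1 .$$
So $\|\xi_2\|$ stays away from zero, and $(1+\gamma t)\|\xi_1\|^2\approx(1+1/t)\|\xi_2\|^2$. Therefore
$$\xi^\top N'(t)\xi\approx\gamma\|\xi_1\|^2-\frac{\|\xi_2\|^2}{t^2}\approx\frac{\gamma t^2-1}{t^2(1+\gamma t)}\,\|\xi_2\|^2 .$$
The right side is negative and bounded away from zero, which contradicts (5). Thus $M(z)^{-1}$ is bounded, and (4) gives
$$\Delta M(z)^{-1}\Delta\approx\Delta^2 .\tag{6}$$

*Step 4: the outliers.* Every real $x\notin[\lambda_-,\lambda_+]$ equals $\psi(1/t)$ for exactly one admissible $t$. By (3), $x\in\mathcal X$ if and only if $M_0(z)\xi\approx0$ for some unit vectors $\xi$. Recall that $M_0\approx M-t\Delta$.

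Suppose such $\xi$ exist. Then $\xi\approx tM^{-1}\Delta\xi$, so $\eta=\Delta\xi$ stays away from zero. By (6), $\eta\approx t\Delta^2\xi=t\Delta\eta$. Hence $1/t\in\mathcal D_\infty$.

Conversely, suppose $\eta\approx t\Delta\eta$ for unit vectors $\eta$. Then $\xi=M^{-1}\eta$ is bounded and stays away from zero. By (6),
$$M_0\xi\approx\eta-t\Delta M^{-1}\eta\approx\eta-t^2\Delta M^{-1}\Delta\eta\approx\eta-t^2\Delta^2\eta\approx0 .$$
Hence $x\in\mathcal X$. Together with Step 1, this proves $\mathcal X=[\lambda_-,\lambda_+]\cup\psi(\mathcal D_\infty)$. ∎

### A.3 Proofs of Theorems 5 and 6

For a partition $\pi$ of the positions $\{1,\dots,2k\}$, let $\pi(i)$ be the block containing $i$, and put
$$\mathcal I(\pi)=\int\operatorname{tr}\big(H_{\alpha_{\pi(1)}}\cdots H_{\alpha_{\pi(2k)}}\big)\prod_{B\in\pi}\nu(d\alpha_B).$$
By the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4), this is the expected sum of $\operatorname{tr}(H_{\alpha_1}\cdots H_{\alpha_{2k}})$ over sequences of points whose pattern of equalities is $\pi$. By symmetry of the $\nu_j$, it vanishes unless $\pi$ is *even*, meaning that all its blocks have even size.

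A factor $\Delta=\sum_\alpha H_\alpha^2-\int H_\alpha^2\,d\nu$ occupies two adjacent positions in the same block. By inclusion–exclusion, the centering removes exactly the partitions in which the two positions of some factor $\Delta$ form a block by themselves.

Arrange the positions on a circle, and color the $2k$ gaps between them alternately as *row gaps* and *column gaps*. There are two such colorings. Identify two gaps of the same color whenever they are adjacent to positions in the same block. The resulting equivalence classes are the vertices of a connected bipartite multigraph, whose edges are the blocks. The circle traces a closed walk that uses the edge $B$ exactly $|B|$ times.

Let $k_R$ and $k_C$ be the numbers of row and column vertices. Define the cycle rank $\kappa=|\pi|-k_R-k_C+1$, the excess $x=2k-2|\pi|$, and the weight
$$w(\pi)=\theta^x\,m^{k_R-|\pi|}\,p^{k_C}=\theta^x\gamma_p^{k_C}m^{1-\kappa}.\tag{7}$$
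A gap is a *reversal* if its two adjacent positions lie in the same block.

The *coordinate model* is the Poisson model in which every $\nu_j$ gives mass $1/(2m\theta^2)$ to each of $\pm\theta\mathbf e_1,\dots,\pm\theta\mathbf e_p$. We mark its objects with a superscript $\circ$.

**Proof of Theorem 5.** In (1) we have $\mathcal R_L=z^L\sum_{a\ge0}(-z)^aW_{L,a}$, where
$$W_{L,a}=\sum\nolimits^{\rm nb}H_{\alpha_1}\cdots H_{\alpha_{L-1}}H_{\alpha_L}^{1+a}.$$
The matrix $H_\alpha^{1+a}$ equals $\|u_\alpha\|^{2\lfloor a/2\rfloor}$ times $H_\alpha$ or $H_\alpha^2$. So $\mathbb E\operatorname{tr}(W_{L,a}W_{L,a}^\top)$ is a sum over partitions of $2L$ or $2L+2$ positions with at most four reversals. These can occur only at the two junctions and inside the two squared factors. For $L=\lceil K'\log p\rceil$ with $K'$ fixed, Lemmas 2 and 3 give
$$\mathbb E\|W_{L,a}\|_F^2\le\theta^{4\lfloor a/2\rfloor}p^2\gamma_p^{L/2}.$$
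Summing over $a$ gives $\mathbb E\sup_{|z|\le z_0}\|\mathcal R_L\|\le Cp\,(z_0\gamma_p^{1/4})^L$, which tends to zero if $K'$ is large. When $\|\mathcal R_L\|<1$, identity (1) shows that $\mathcal M(z)$ is invertible. ∎

**Proof of Theorem 6.** The matrix $\Delta W_l\Delta$ is symmetric. Let $q=2\lceil\log p\rceil$. Then $\mathbb E\operatorname{tr}(\Delta W_l\Delta)^q$ is the sum of $\mathcal I(\pi)$ over a set of partitions that depends only on $l$ and $q$. By Lemma 3,
$$\mathbb E\|\Delta W_l\Delta\|^q\le\mathbb E\operatorname{tr}(\Delta^\circ W_l^\circ\Delta^\circ)^q\le2m\,\mathbb E\|\Delta^\circ W_l^\circ\Delta^\circ\|^q .$$
Since $(2m)^{1/q}$ is bounded, Lemma 1 gives the first claim.

The other two claims involve boundedly many partitions. Consider
$$\mathbb E(v^\top W_lv)^2=\mathbb E\operatorname{tr}(vv^\top W_l\,vv^\top W_l).$$
If the two factors $vv^\top$ lie at different vertices, Lemma 3 bounds the term by $w(\pi)/p^2\le C/p$. If they lie at the same vertex, the first half of the walk returns to its start without reversing. Then $\kappa\ge1$, and the term is at most $w(\pi)/p\le C/p$.

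In $\mathbb E\|\Delta W_{l-1}v\|^2=\mathbb E\operatorname{tr}(vv^\top W_{l-1}\Delta^2W_{l-1})$, the centering forces a block of size at least four. So $x\ge2$, and each term is at most $w(\pi)/p\le C\theta^2$. ∎

### A.4 Supporting lemmas

**Lemma 1** (Coordinate model). For fixed $l\ge1$ and $q=2\lceil\log p\rceil$, we have $(\mathbb E\|\Delta^\circ W_l^\circ\Delta^\circ\|^q)^{1/q}\to0$.

**Proof.** We drop the superscript. The points are the signed edges of a bipartite multigraph, with an independent Poisson$(1/(m\theta^2))$ number of edges between each row and column. The matrix $V$ is diagonal, and its entries are $\theta^2$ times the degrees.

We first show that $\|V\|$ and $\|H\|$ are bounded in $L^{q'}$ whenever $q'=O(\log p)$. For $V$ this follows from $\mathbb E\exp(\text{maximal degree})\le p^{C}$. The largest edge multiplicity $N_*$ satisfies $\mathbb P(N_*\ge a)\le m^{2-a/2}$, so it too is bounded in $L^{q'}$.

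Given the graph, replace the signs by standard normal variables. By Jensen's inequality this costs at most a factor $\sqrt{\pi/2}$. For a matrix with independent centered normal entries and at most $m$ rows and columns, the expected norm is at most $C(\sigma+\sigma_*\sqrt{\log m})$ (Bandeira and van Handel, 2016, Theorem 3.1). Here $\sigma^2$ is the largest row or column sum of the variances, and $\sigma_*^2$ is the largest variance. Together with Gaussian concentration, this bounds the conditional $L^{q'}$ norm of $\|H\|$ by $C(\|V\|^{1/2}+\theta\sqrt{N_*\log p})$, as required. Each $V_a$ equals $\theta^{a-1}H$ or $\theta^{a-2}V$. Hence $\|W_l\|$ and $\|\Delta\|$ are also bounded in $L^{q'}$.

Fix $\eta>0$. Call a vertex *atypical* if its entry of $\Delta$ exceeds $\eta$ in modulus. Let $\Pi$ be the coordinate projection onto the atypical vertices. Then
$$\|\Delta W_l\Delta\|\le2\eta\|W_l\|\|\Delta\|+\|\Delta\|^2\|\Pi W_l\Pi\| .\tag{8}$$
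We claim that for each $\omega>0$ there is a constant $J$ such that, with probability at least $1-p^{-\omega}$ for large $p$, fewer than $J$ non-backtracking walks of length $l$ lead from any one vertex to atypical vertices.

Suppose $J$ such walks start at one vertex. Their union is a connected graph with at most $Jl$ edges, with cycle rank $\kappa$, and with $a$ distinct atypical endpoints. Fix a spanning tree. A non-backtracking walk is determined by its endpoints and its sequence of directed non-tree edges. Hence $a(2\kappa+1)^l\ge J$, so $a+\kappa$ is large when $J$ is large.

There are boundedly many shapes for this graph. By the Mecke formula, the expected number of copies of one shape is at most $m^{1-\kappa}\theta^{-2Jl}$ times the probability that the endpoints are atypical after the edges of the copy are added. The added edges change $\Delta$ by $o(1)$. At least $a/2$ endpoints lie on the same side, and their degrees are independent Poisson variables with mean at most $\theta^{-2}$. Each deviates from its mean by more than $\eta/(2\theta^2)$ with probability at most $p^{-c}$, where $c$ depends only on $\eta$ and $K$. The expected number of copies is thus at most $p^{1-\kappa-ca/2+o(1)}$. This proves the claim.

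On the event in the claim, the absolute row sums of the symmetric matrix $\Pi W_l\Pi$ are at most $J\theta^l$. Off this event we use $\|\Pi W_l\Pi\|\le\|W_l\|$. By (8) and Hölder's inequality,
$$(\mathbb E\|\Delta W_l\Delta\|^q)^{1/q}\le C\big(\eta+J\theta^l+p^{-\omega/(4q)}\big),$$
with $C$ independent of $\eta$ and $\omega$. The right side tends to $C(\eta+e^{-\omega/8})$, which can be made arbitrarily small. ∎

**Lemma 2** (Path count). Fix $K'$. For large $p$ and all $k\le K'\log p$, the sum of $w(\pi)$ over colored even partitions of $2k$ positions with at most four reversals is at most $p^2\gamma_p^{k/2}$.

**Proof.** A vertex of degree one forces a reversal, so there are at most four such vertices. Counting edges from the row side gives $k_R\le|\pi|/2+2$, and hence $k_C\ge|\pi|/2-1-\kappa$. With $\rho=\gamma_p^{1/4}$, formula (7) yields
$$w(\pi)\le C\rho^{2k}(\theta/\rho)^x\,p^{1-\kappa}.$$

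We now count the partitions with given $\kappa$ and $x$. The sum of $\deg-2$ over all vertices is $2\kappa-2$. Call a vertex *branching* if its degree is at least three. There are at most $2\kappa+2$ branching vertices. Their total degree is at most $6\kappa+6$, and each has degree at most $2\kappa+4$.

Suppress all vertices of degree two except the start of the walk. This leaves at most $2\kappa+7$ vertices and $3\kappa+6$ edges. Record the endpoints and the original length of each remaining edge. Since $\kappa\le k$, there are at most $(Ck)^{C(\kappa+1)}$ rooted graphs.

The reversals can be placed in at most $(2k+1)^4$ ways. After its first step, the walk then has a choice only at branching vertices. The number of gaps at a vertex is half the sum of $|B|$ over its edges. So at most $6\kappa+6+x$ gaps lie at branching vertices. The graph and the walk determine $\pi$, which gives at most $(Ck)^{C(\kappa+1)}(2\kappa+4)^x$ partitions.

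Since $x\le2k\le2K'\log p$ and $\theta\to0$,
$$(Ck)^{C(\kappa+1)}\sum_x\{(2\kappa+4)\theta/\rho\}^x\le(Ck)^{C(\kappa+1)}(2k+1)e^{2k(2\kappa+4)\theta/\rho}\le p^{(\kappa+1)/2}$$
for large $p$, uniformly in $\kappa$. The total weight is at most $C\rho^{2k}\sum_{\kappa\ge0}p^{(3-\kappa)/2}\le p^2\rho^{2k}$. ∎

**Lemma 3** (Comparison). Let $\pi$ be even. The integral $\mathcal I(\pi)$ is a sum of two terms, one for each coloring. Each term has modulus at most $w(\pi)$, and equals $w(\pi)$ in the coordinate model. The bound persists if the integrand is multiplied by $\prod_B\phi_B(\|u_B\|)$ with $|\phi_B|\le1$. If factors $vv^\top$ are inserted at some gaps, the term vanishes unless these are column gaps, and the bound gains a factor $1/p$ for each vertex that contains an insertion.

**Proof.** Multiplying out the block matrices gives one term for each coloring. A gap between positions in blocks $B$ and $B'$ contributes $\mathbf 1\{j_B=j_{B'}\}$ if it is a row gap, and $u_B^\top u_{B'}$ if it is a column gap. There are $m^{k_R}$ admissible choices of the $j_B$. Given one choice, the integral factors over the column vertices.

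Fix a column vertex. Form the multigraph whose nodes are the blocks incident to it and whose edges are its gaps. This multigraph is connected, and node $B$ has even degree $|B|$. It therefore has an Euler circuit $B_1,\dots,B_r$, and the integrand is $\operatorname{tr}\prod_iu_{B_i}u_{B_i}^\top$.

Let $\Pi(u)=uu^\top/\|u\|^2$ and $\sigma_B(du)=m\|u\|^2\nu_{j_B}(du)$, so that $\int\Pi\,d\sigma_B=I_p$. The integral at this vertex equals $\prod_B(\theta^{|B|-2}/m)$ times the trace of
$$\Gamma=\int\Pi(u_{B_1})\cdots\Pi(u_{B_r})\prod_B\tilde\phi_B(u_B)\,\sigma_B(du_B),$$
where $\tilde\phi_B(u)=\phi_B(\|u\|)(\|u\|/\theta)^{|B|-2}$ has modulus at most one.

We show that $\|\Gamma\|\le1$. Since $\Pi^2=\Pi$, we may assume that each block occurs at least twice in the product. The map $\xi\mapsto\Pi(\cdot)\xi$ is an isometry from $\mathbb R^p$ into $L^2(\sigma_B;\mathbb R^p)$, with adjoint $f\mapsto\int\Pi f\,d\sigma_B$. Apply the factors from right to left:

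- The first occurrence of $B$ introduces the variable $u_B$ through this isometry.
- Intermediate occurrences, and the weight $\tilde\phi_B$, act as pointwise contractions.
- The last occurrence integrates $u_B$ out through the adjoint.

Each operation is a contraction between the $L^2$ spaces of the variables currently present. Hence $\|\Gamma\|\le1$ and $|\operatorname{tr}\Gamma|\le p$.

Inserted factors $vv^\top$ are further contractions. If one is present, start the circuit there. The trace then has the form $v^\top\Gamma'v$ with $\|\Gamma'\|\le1$, which saves the factor $p$.

Multiplying over the column vertices gives the bound (7). In the coordinate model with $\phi_B=1$ we have $\Gamma=I_p$, so equality holds. ∎
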